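\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\numberwithin{equation}{section}

\title[Capacitability and games of control and stopping]{On Capacitability for Uniformly Parabolic Equations and Games of Two-Sided Control and Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
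We prove that Borel sets are capacitable for fully nonlinear uniformly parabolic operators that are continuous, Lipschitz in the gradient, and have no zero-order or source term. No convexity is assumed. We deduce that a zero-sum game of control and stopping, in which both players act on the drift and the volatility, has a value for every bounded Borel reward of time and state. In this game the coefficients are bounded, Lipschitz and uniformly elliptic, the controller uses relaxed weak controls, and the stopper steers with step controls. The proof uses Borel determinacy. Conversely, for a single equation in one space dimension, capacitability of Borel sets implies Borel determinacy, and capacitability of analytic sets is equivalent to analytic determinacy.
\end{abstract}

\maketitle

\section{Introduction}
We study a zero-sum game played on the diffusion
\begin{equation}\label{SDE}
dX_s=b(s,X_s,\alpha_s,\nu_s)\,ds+\sigma(s,X_s,\alpha_s,\nu_s)\,dW_s
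\end{equation}
in $\R^d$. The ``controller'' selects $\alpha$. The ``stopper'' selects a second control $\nu$ and the time $\tau$ at which the game ends, and she then receives $g(\tau,X_\tau)$ from the controller. The reward $g$ is only assumed to be bounded and Borel. The basic example is $g=1_A$, where the stopper tries to catch the state in a set $A$ that the controller tries to avoid. If $\nu$ is absent, this is the controller-and-stopper game with cost $1-g$.

Maitra \& Sudderth \cite{MS} solved the discrete-time controller-and-stopper game for Borel data. In continuous time, Karatzas \& Sudderth \cite{KS} treated linear diffusions, while Hamad\`ene \& Lepeltier \cite{HL} and Karatzas \& Zamfirescu \cite{KZ} treated control of the drift. Bayraktar \& Huang \cite{BH} allowed a controlled volatility in any dimension, and obtained the value from a comparison principle for an obstacle problem. Path-dependent versions are due to Nutz \& Zhang \cite{NZ}, Bayraktar \& Yao \cite{BY} and Perninge \cite{Per}. For games in which two players control the volatility, see Fleming \& Souganidis \cite{FS} and S\^irbu \cite{Sirbu}. Whenever the volatility is controlled, these works assume some form of continuity of the reward.

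A comparison principle sees only the semicontinuous envelopes of $g$, and these may be the constants $0$ and $1$. For linear equations the substitute is Choquet's theorem \cite{Choquet}, which Hunt \cite{Hunt} applied to hitting probabilities. Let $R1_A$ be the infimum of the supersolutions lying above $1_A$. The set $A$ is \emph{capacitable} if
\begin{equation}\label{cap}
R1_A=\sup\{R1_K\mid K\subseteq A\ \hbox{compact}\}.
\end{equation}
Choquet's argument requires continuity along increasing sequences of sets. This is available for plurisubharmonic functions \cite{BT}, but it fails for $p$-harmonic measure \cite{LMW}. For fully nonlinear uniformly elliptic operators, capacities were studied by Labutin \cite{Lab}, and Sobolev obstacles in \cite{BLOP}. We know of no capacitability theorem for Isaacs operators.

In this paper, we prove \eqref{cap} for every Borel set, in every domain, and for every operator satisfying the uniform parabolicity condition \eqref{F} (Theorem~\ref{thm:cap}). The set may meet the boundary, and the elliptic analogue holds in bounded domains (Theorem~\ref{thm:ell}). We then show that, for bounded, Lipschitz and uniformly elliptic coefficients, the game has a value for every bounded Borel $g$, and we characterize this value through obstacle problems (Theorem~\ref{thm:value}). Taking $g$ supported on one time slice gives a value for two-controller games with a Borel terminal payoff. Finally, we encode every Gale--Stewart game as a subset of the plane, for the equation $\partial_tw+\frac12\min\{w_{xx},4w_{xx}\}=0$ (Theorem~\ref{thm:converse}). It follows that Theorem~\ref{thm:cap} cannot be proved in Zermelo set theory, and that the analytic sets covered by Choquet's theorem cannot be included on the basis of ZFC alone.

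The main analytic step is a gluing property (Proposition~\ref{prop:glue}). Supersolutions that are close in the weak sense of epi-convergence can be patched over an open cover, with pointwise bounds at every point. We combine it with Wadge's game with passes \cite[Section 21.E]{Kechris} and Martin's theorem \cite{M75}. The use of determinacy to obtain values of stochastic games, and their approximation by closed sets, comes from Martin's work on Blackwell games \cite{M98}; see also \cite{AFPS}. Its use for Choquet capacities appears in \cite{Busch}. The encoding rests on the singularity of parabolic measures, a phenomenon found by Fabes \& Kenig \cite{FK}.

Some restrictions should be noted. Uniform ellipticity is assumed throughout, and the value may fail to exist without it (Remark~\ref{rem:deg}). The controller uses relaxed weak controls, and we make no claim about the strong formulation of \cite{BH}. The stopper steers with step controls, whose switching times may accumulate at $\tau$. There is no running reward.

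The paper is organized as follows. Section~\ref{sec:prelim} collects facts on supersolutions, and Section~\ref{sec:problem} defines the game. Sections~\ref{sec:glue} and \ref{sec:cap} prove the gluing property and capacitability; they do not use the game. Sections~\ref{sec:lower} and \ref{sec:upper} bound the lower and upper values. Section~\ref{sec:converse} contains the converse. Two lemmas are proved in the appendix.

\subsection{Notation}
\begin{itemize}
\item Points of $\R^{1+d}$ are written $z=(t,x)$. The symbols $\nabla$ and $\nabla^2$ act on $x$, and $|\cdot|$ also denotes Lebesgue measure.
\item ``lsc'' means lower semicontinuous.
\item $\widehat E:=\R^{1+d}\cup\{\infty\}$ is the one-point compactification, with a fixed metric.
\item For fixed $0<\lambda\le\Lambda$, $\cM(p,\Gamma):=\Lambda|p|+\sup\{Tr(a\Gamma)\mid\lambda I\le a\le\Lambda I\}$.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}
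\subsection{The Set-up}
Let $D\subseteq\R^{1+d}$ be open. Let $F(z,p,\Gamma)$ be continuous in $z\in D$, $p\in\R^d$ and the symmetric matrix $\Gamma$, with
\begin{equation}\label{F}
F(z,0,0)=0,\qquad F(z,p+p',\Gamma+\Gamma')-F(z,p,\Gamma)\le\cM(p',\Gamma').
\end{equation}
We denote by $\cS$ the set of lsc functions $w:\overline D\to[0,1]$ that satisfy
\[
\partial_tw+F(z,\nabla w,\nabla^2w)\le0\quad\hbox{in }D
\]
in the viscosity sense \cite{CIL}. It contains the constants in $[0,1]$, and is closed under finite minima and under $w\mapsto(w+c)\wedge1$ for $c\ge0$. For any $\varphi:\overline D\to[0,1]$, set
\[
R\varphi(z):=\inf\{w(z)\mid w\in\cS,\ w\ge\varphi\},
\]
and let $\widehat R\varphi$ be the lsc envelope of $R\varphi$.

We write $w_k\to w$ for epi-convergence. This means that, for every $z\in\overline D$,
\begin{itemize}
\item[(E1)] $\liminf_kw_k(z_k)\ge w(z)$ whenever $z_k\to z$;
\item[(E2)] $w_k(z_k)\to w(z)$ for some sequence $z_k\to z$.
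\end{itemize}
The lsc functions $\overline D\to[0,1]$ form a compact metrizable space under this convergence \cite[Chapter 10]{DalMaso}. We fix a metric $\varrho$ for it. By the stability of viscosity supersolutions \cite[Section 6]{CIL}, $\cS$ is closed, hence compact.

A decreasing sequence converges to the lsc envelope of its infimum. Choquet's topological lemma therefore gives, for every $\varphi$,
\begin{equation}\label{choquet}
\hbox{a decreasing sequence }w_j\in\cS\hbox{ with }w_j\ge\varphi\hbox{ and }w_j\to\widehat R\varphi.
\end{equation}
In particular $\widehat R\varphi\in\cS$. If $\varphi$ is lsc, then $R\varphi=\widehat R\varphi\in\cS$.

\subsection{Two Estimates}\label{subsec:est}
For $Q\subset\R^{1+d}$, put $Q_r(z):=z+\{(r^2t,rx)\mid(t,x)\in Q\}$. We use the following classical results.
\begin{itemize}
\item[(H)] (Weak Harnack inequality; \cite{Wang,IS}.) There are $C,\kappa>0$ and open cylinders $Q^-\ni0$ and $Q^+$, both contained in $Q=(-1,1)\times\{|x|<1\}$, with the following property. If $r\le1$ and $\psi\ge0$ is an lsc supersolution in $Q_r(z)\subseteq D$, then for all $s>0$
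\[
|\{\psi>s\}\cap Q_r^+(z)|\le C\Big(s^{-1}\inf_{Q^-_r(z)}\psi\Big)^\kappa|Q_r^+(z)|.
\]
\item[(K)] (Krylov's estimate and the Evans--Krylov theorem; \cite{K80,K87}.) Let $G\subset\R^{1+d}$ be bounded, and let $f\ge0$ be Lipschitz and vanish outside $G$. The bounded solution $\zeta_f$ of $\partial_t\zeta+\cM(\nabla\zeta,\nabla^2\zeta)=-f$ on $\R^{1+d}$ that vanishes for large $t$ is of class $C^{1,2}$. It increases with $f$, and $0\le\zeta_f\le C_G\|f\|_{L^{d+1}}$.
\end{itemize}

\section{Problem Formulation}\label{sec:problem}
Whenever the game is discussed, $D=\R^{1+d}$. Let $M$ and $N$ be compact metric spaces. The coefficients $b(z,a,v)$ and $\sigma(z,a,v)$, for $a\in M$ and $v\in N$, are bounded, continuous, and Lipschitz in $z$ uniformly in $(a,v)$. We assume $\sigma\sigma'\ge2\lambda I$. Set
\begin{equation}\label{isaacs}
F(z,p,\Gamma):=\sup_{v\in N}\inf_{a\in M}\Big\{b(z,a,v)\cdot p+\tfrac12Tr[\sigma\sigma'(z,a,v)\Gamma]\Big\},
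\end{equation}
which satisfies \eqref{F} for large $\Lambda$. Write $L^{a,v}\phi:=\partial_t\phi+b\cdot\nabla\phi+\frac12Tr[\sigma\sigma'\nabla^2\phi]$.

Let $\Omega$ be the space of continuous paths $s\mapsto(t+s,x_s)$, $s\ge0$, where $t\in\R$ is arbitrary. The canonical process is $Z$, its spatial part is $X$, and $(\F_s)$ is its raw filtration. Stopping times refer to this filtration unless stated otherwise.

\begin{defn}
A stopper's strategy $\pi$ consists of stopping times $0=\theta_0\le\theta_1\le\cdots\le\infty$ and $\F_{\theta_k}$-measurable actions $\nu^k\in N$. She uses $\nu_s:=\nu^k$ on $[\theta_k,\theta_{k+1})$ and stops at $\tau:=\lim_k\theta_k$. The strategy is finite if, on each path, $\theta_k=\tau<\infty$ for large $k$.
\end{defn}

Let $\cP(z,\pi)$ be the set of laws on $\Omega$ under which $Z_0=z$ and
\begin{equation}\label{mp}
\phi(Z_{s\wedge\tau})-\int_0^{s\wedge\tau}\sup_{a\in M}L^{a,\nu_r}\phi(Z_r)\,dr\ \hbox{ is a supermartingale for all }\phi\in C_b^\infty.
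\end{equation}
This is the relaxed weak formulation of \eqref{SDE}. We write $\cP^v(z)$ when $\nu\equiv v$ and $\tau=\infty$. The following facts are standard \cite{SV,ENJ}. The sets $\cP^v(z)$ are nonempty, and are tight locally uniformly in $(z,v)$. Their graph is closed. Condition \eqref{mp} is stable under conditioning and concatenation at stopping times.

\begin{defn}
A controller's strategy at $z$ is a map $\gamma$, with $\gamma[\pi]\in\cP(z,\pi)$ for every $\pi$, that is non-anticipating in the following sense. Let $\theta$ be a stopping time. If $\pi$ and $\tilde\pi$ satisfy, for all $k$, $\theta_k\wedge\theta=\tilde\theta_k\wedge\theta$ and $\nu^k=\tilde\nu^k$ on $\{\theta_k<\theta\}$, then $\gamma[\pi]=\gamma[\tilde\pi]$ on $\F_\theta$.
\end{defn}

Let $g:\R^{1+d}\to[0,1]$ be Borel, and put $J(\pi,P):=\E^P[g(Z_\tau)1_{\{\tau<\infty\}}]$. The upper and lower values are
\[
U(z):=\inf_\gamma\sup_\pi J(\pi,\gamma[\pi]),\qquad V(z):=\sup_\pi\inf_{P\in\cP(z,\pi)}J(\pi,P).
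\]
Clearly $V\le U$. We say that the game has a value if $U=V$.

\begin{rem}
A finite horizon $T$ is obtained by setting $g=0$ for $t>T$. Any bounded reward on $[0,T]\times\R^d$ can be normalized to take values in $[0,1]$. If $N$ is a singleton, then $U=\inf_P\sup_\tau$ and $V=\sup_\tau\inf_P$. Indeed, non-anticipativity reduces $\gamma$ to the law it assigns to never stopping, as in \cite[Remark 3.2]{BH}.
\end{rem}

The value will be described by the following notion.

\begin{defn}\label{defn:dom}
A function $u\in\cS$ dominates $g$ levelwise if, for every $m\in(0,1]$ and every compact $K\subseteq\{g\ge m\}$,
\[
R\big((u\wedge m)\vee m1_K\big)=u\wedge m\quad\hbox{outside }K.
\]
\end{defn}

\section{Gluing Property of Supersolutions}\label{sec:glue}
In this section and the next, $D$ and $F$ are as in Section~\ref{sec:prelim}. We start with an analogue of a classical property of superharmonic functions.

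\begin{lem}\label{lem:measure}
If $w_k\to w$ in $\cS$, then $w_k\to w$ in measure on bounded subsets of $D$.
\end{lem}

\begin{proof}
By (E1), $\liminf_kw_k\ge w$ pointwise. So we need only control the sets $\{w_k>w+\eps\}$, for fixed $\eps>0$. Let $\vartheta$ be a weak$^*$ limit point of their indicators in $L^\infty(D)$. It suffices to show that $\vartheta=0$.

Fix $z\in D$ and $\delta>0$. For all small $r$, we have $w>w(z)-\delta$ on the closure of $Q_r(z)$. By (E1) and compactness, $\psi_k:=w_k-w(z)+\delta\ge0$ there for large $k$. By (E2), $\inf_{Q_r^-(z)}\psi_k\le2\delta$ for large $k$. On $Q^+_r(z)$, the inequality $w_k>w+\eps$ implies $\psi_k>\eps$. Hence (H) shows that the average of $\vartheta$ over $Q^+_r(z)$ is at most $C(2\delta/\eps)^\kappa$.

These averages thus tend to $0$ as $r\downarrow0$, for every $z$. The sets $Q_r^+(z)$ occupy a fixed proportion of $Q_r(z)$, so Lebesgue's differentiation theorem gives $\vartheta=0$ a.e.
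\end{proof}

\begin{prop}\label{prop:glue}
Let $w\in\cS$ and $\eps>0$, and let $O_1,\dots,O_n$ be an open cover of $\widehat E$. There is $\delta>0$ with the following property. If $w_1,\dots,w_n\in\cS$ and $\varrho(w_i,w)<\delta$ for all $i$, then there is $w'\in\cS$ with $\varrho(w',w)<\eps$ and
\begin{equation}\label{glue}
\min_{i:\,z\in O_i}w_i(z)\le w'(z)\le\max_{i:\,z\in O_i}w_i(z)+\eps\quad\hbox{for every }z\in\overline D.
\end{equation}
\end{prop}

\begin{proof}
{\bf Step 1: cutoffs.} Shrink the cover to a closed cover. This gives smooth $\psi_i:\R^{1+d}\to[0,1]$ such that $\min_i\psi_i=0$ everywhere, $\psi_i=1$ outside $O_i$, and all derivatives of $\psi_i$ vanish outside one compact set $G_0$. Put $\chi_i:=2\psi_i^3$. Then
\[
e_i:=\partial_t\chi_i+\cM(\nabla\chi_i,\nabla^2\chi_i)\le C\chi_i^{1/3}1_{G_0}.
\]
Given $w_1,\dots,w_n\in\cS$, let $u:=\min_i(w_i+\chi_i)$. Call $i$ \emph{active} at $z$ if it attains this minimum. At each $z$ some $\chi_j$ vanishes, so $u\le1$. For an active $i$, it follows that $z\in O_i$ and $\chi_i(z)\le w_j(z)-w_i(z)$. Hence, in $D$,
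\begin{equation}\label{active}
e_i(z)\le f(z):=C\max_{j,l}|w_j-w_l|^{1/3}(z)\,1_{G_0\cap D}(z)\quad\hbox{whenever }i\hbox{ is active at }z.
\end{equation}

{\bf Step 2: a corrector.} Fix a bounded open set $G\supset G_0$, and let $\eta>\|f\|_{L^{d+1}}$. Choose a bounded lsc function $\bar f\ge f$ that vanishes outside $G$ and has $\|\bar f\|_{L^{d+1}}\le\eta$. Choose Lipschitz functions $0\le f_l\uparrow\bar f$. By (K), $\zeta_{f_l}$ increases to an lsc function $\zeta$ with $0\le\zeta\le C_G\eta$.

By \eqref{F} and the subadditivity of $\cM$, for $l'\ge l$ the function $w_i+\chi_i+\zeta_{f_{l'}}$ is a viscosity supersolution of
\[
\partial_t\phi+F(z,\nabla\phi,\nabla^2\phi)\le e_i-f_l\quad\hbox{in }D.
\]
The right-hand side is continuous. Letting $l'\to\infty$, we see that the same holds for $w_i+\chi_i+\zeta$.

Let a test function $\phi$ touch $u+\zeta$ from below at $z\in D$, and let $i$ be active at $z$. Then $\phi$ also touches $w_i+\chi_i+\zeta$ from below at $z$. Letting $l\to\infty$ and using \eqref{active}, we get $\partial_t\phi+F\le e_i(z)-\bar f(z)\le0$ at $z$. Therefore
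\[
w':=(u+\zeta)\wedge1\in\cS.
\]
The lower bound in \eqref{glue} holds, since $z\in O_i$ for active $i$. The upper bound holds with $C_G\eta$ in place of $\eps$: use an index $j$ with $\chi_j(z)=0$.

{\bf Step 3: the limit.} Suppose $w_i^k\to w$ for each $i$. By Lemma~\ref{lem:measure}, we may take $\eta=\eta_k\to0$ in Step 2. The resulting functions satisfy
\[
\min_iw_i^k\le w'_k\le w_j^k+\chi_j+C_G\eta_k\quad\hbox{for every }j.
\]
The first inequality gives (E1) for $w'_k$. The second gives (E2) at $z$, if we take $j$ with $\chi_j(z)=0$ and the sequence from (E2) for $w_j^k$. Thus $w'_k\to w$. As the sequences $w^k_i$ were arbitrary, the required $\delta$ exists.
\end{proof}

\section{Capacitability of Borel Sets}\label{sec:cap}
Martin's theorem \cite{M75} states that one of the players has a winning strategy in any infinite game with alternating moves, perfect information and a Borel winning set. We call the same statement for analytic winning sets, with countably many choices per move, \emph{analytic determinacy}.

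\begin{thm}\label{thm:cap}
Assume \eqref{F}. Let $A\subseteq\overline D$ be Borel, let $m\in(0,1]$, and let $\varphi:\overline D\to[0,1]$ be lsc. Then, at every point of $\overline D$,
\begin{equation}\label{capphi}
R(\varphi\vee m1_A)=\sup\{R(\varphi\vee m1_K)\mid K\subseteq A\ \hbox{compact}\}.
\end{equation}
In particular \eqref{cap} holds. Under analytic determinacy, the same is true for analytic $A$.
\end{thm}

\begin{proof}
The inequality ``$\ge$'' is clear. Fix $z_0\in\overline D$ and $c\in\R$. We show that either $R(\varphi\vee m1_A)(z_0)\le c$, or $R(\varphi\vee m1_K)(z_0)\ge c$ for some compact $K\subseteq A$. This implies \eqref{capphi}.

{\bf Step 1: an auxiliary game.} The set
\[
\cK:=\{w\in\cS\mid w\ge\varphi,\ w(z_0)\le c\}
\]
is compact, by (E2) for the first constraint and (E1) for the second. If it is empty, the second alternative holds with $K=\emptyset$. Otherwise, fix a continuous surjection $\xi\mapsto w^\xi$ from $\{0,1\}^\N$ onto $\cK$. For each $n\ge0$, fix a finite cover $\cU_n$ of $\widehat E$ by open sets of diameter at most $2^{-n}$.

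In round $j$, Player I picks $\xi_j\in\{0,1\}$. Player II then either passes, or picks $O_n\in\cU_n$, where $n$ is the number of sets that she has picked before. Player II wins if she picks infinitely many sets, $\bigcap_n\overline{O_n}$ is a point $q\in A$, and $w^\xi(q)<m$.

The point $q$ depends continuously on the play, on the Borel set of plays for which it is defined. By (E1), $(w,q)\mapsto w(q)$ is lsc. The winning set of Player II is therefore Borel, or analytic if $A$ is analytic. Hence one of the players has a winning strategy.

{\bf Step 2: Player II wins.} Her strategy defines a continuous map $\xi\mapsto q(\xi)\in A$. Its range $K$ is compact. Every $w\in\cK$ satisfies $w<m$ at some point of $K$. So no element of $\cK$ lies above $\varphi\vee m1_K$, and $R(\varphi\vee m1_K)(z_0)\ge c$.

{\bf Step 3: Player I wins.} Fix his winning strategy, and fix $\eps>0$. For an infinite list $e$ of moves of Player II, let $w[e]\in\cK$ be the function that this strategy produces. A finite list is completed by passes. By uniform continuity of $\xi\mapsto w^\xi$, there are numbers $\omega_j\downarrow0$ such that
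\begin{equation}\label{modulus}
\varrho(w[e],w[e'])\le\omega_j\quad\hbox{whenever }e\hbox{ and }e'\hbox{ agree in their first }j\hbox{ moves}.
\end{equation}

To each $s=(O_0,\dots,O_{n-1})\in\cU_0\times\cdots\times\cU_{n-1}$ we attach a finite list $e_s$, whose picks are those of $s$, and a number $r_s>0$. Let $e_\emptyset$ be empty and $r_\emptyset=1$. Given $(e_s,r_s)$, let $\delta_s$ be given by Proposition~\ref{prop:glue} for the function $w[e_s]$, the cover $\cU_n$, and the tolerance $r_s\wedge\eps2^{-n-1}$. Append passes to $e_s$ until its length $j$ satisfies $\omega_j<\delta_s/2$. For $O\in\cU_n$, obtain $e_{sO}$ by appending the further move $O$, and set $r_{sO}:=\delta_s/2$. By \eqref{modulus},
\begin{equation}\label{child}
\varrho(w[e_{sO}],w[e_s])<\delta_s/2.
\end{equation}

Fix a depth $l$. By backward induction on the length $|s|$, we define $W_s\in\cS$ with $\varrho(W_s,w[e_s])<r_s$. For $|s|=l$, put $W_s:=w[e_s]$. For $|s|=n<l$, the induction hypothesis and \eqref{child} show that all $W_{sO}$, $O\in\cU_n$, are within $\delta_s$ of $w[e_s]$. Let $W_s$ be obtained by gluing them. Write $W^l:=W_\emptyset$. Iterating \eqref{glue}, we find that $W^l\ge\varphi$, that $W^l(z_0)\le c+\eps$, and that
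\begin{equation}\label{iterate}
W^l(z)\ge\min\{w[e_s](z)\mid s=(O_0,\dots,O_{l-1}),\ z\in O_0\cap\cdots\cap O_{l-1}\}.
\end{equation}

Along a subsequence, $W^l\to W\in\cS$. Then $W\ge\varphi$ and $W(z_0)\le c+\eps$. Let $q\in A$. By (E2), take $z_l\to q$ with $W^l(z_l)\to W(q)$. Let $s^l$ attain the minimum in \eqref{iterate} at $z_l$. The covers are finite, so we may assume that $s^l$ converges coordinatewise to some $s=(O_0,O_1,\dots)$. Then $\bigcap_n\overline{O_n}=\{q\}$.

The lists attached to the initial segments of $s$ increase to an infinite list $e$, whose picks are $s$. Player I wins against $e$ and $q\in A$, so $w[e](q)\ge m$. By \eqref{modulus}, $w[e_{s^l}]\to w[e]$. Now (E1) gives
\[
W(q)\ge\liminf_lw[e_{s^l}](z_l)\ge w[e](q)\ge m.
\]
Thus $W\ge\varphi\vee m1_A$, and $R(\varphi\vee m1_A)(z_0)\le c+\eps$. Since $\eps$ is arbitrary, the first alternative holds.
\end{proof}

\begin{thm}\label{thm:ell}
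Let $D\subset\R^d$ be bounded and open, and let $F(x,p,\Gamma)$ be continuous and satisfy \eqref{F}. Then Theorem~\ref{thm:cap} holds for supersolutions of $F(x,\nabla w,\nabla^2w)\le0$.
\end{thm}

\begin{proof}
Lemma~\ref{lem:measure} applies, since these functions are time-independent parabolic supersolutions. In Proposition~\ref{prop:glue}, replace (K) by the solution of $\cM(\nabla\zeta,\nabla^2\zeta)=-f$ on a ball containing $\overline D$, with zero boundary values. It is $C^2$ inside the ball, increases with $f$, and is bounded by $C\|f\|_{L^d}$ \cite[Chapters 9 and 17]{GT}. The rest of the argument is unchanged.
\end{proof}

\begin{coro}
In the setting of Theorem~\ref{thm:ell}, assume that the comparison principle holds, and that the Dirichlet problem has a solution in $C(\overline D)$ for all continuous boundary data. Then the upper and lower Perron solutions with boundary data $1_A$ coincide, for every Borel $A\subseteq\partial D$.
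\end{coro}

\begin{proof}
The upper Perron solution is $R1_A$, and it dominates the lower one by comparison. Let $K\subseteq A$ be compact. Take continuous boundary data, with values in $[0,1]$, that decrease to $1_K$. Their solutions decrease to a subsolution $u\ge R1_K$. It is upper semicontinuous on $\overline D$ and equals $1_K$ on $\partial D$. So the lower Perron solution is at least $R1_K$. Now take the supremum over $K$.
\end{proof}

\section{Lower Bound for $V$}\label{sec:lower}
We return to the game. A Borel function $\varphi:\R^{1+d}\to[0,1]$ is \emph{secured} if, for every $\eps>0$, a single strategy $\pi$ satisfies $J(\pi,P)\ge\varphi(z)-\eps$ for all $z$ and all $P\in\cP(z,\pi)$. A secured function is at most $V$, and $g$ is secured.

A strategy may depend on $Z_0$, so the supremum of a sequence of secured functions is secured. The supremum of any family of lsc functions is the supremum of a countable subfamily. There is therefore a \emph{largest secured lsc function} $h$, and
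\begin{equation}\label{lower}
V\ge g\vee h.
\end{equation}

\begin{lem}\label{lem:lsc}
Let $\varphi:\R^{1+d}\to[0,1]$ be lsc and let $\eps>0$. There is a finite strategy $\pi$ with $\E^P[\varphi(Z_\tau)]\ge R\varphi(z)-\eps$ for all $z$ and all $P\in\cP(z,\pi)$.
\end{lem}

\begin{proof}
See Appendix~\ref{app:lsc}.
\end{proof}

\begin{prop}\label{prop:h}
The function $h$ belongs to $\cS$ and dominates $g$ levelwise.
\end{prop}

\begin{proof}
Use Lemma~\ref{lem:lsc} with $\varphi=h$, and continue with a strategy that secures $h$. This shows that the lsc function $Rh$ is secured. Hence $h=Rh\in\cS$.

Fix $m\in(0,1]$ and a nonempty compact set $K\subseteq\{g\ge m\}$. Put
\[
\varphi:=(h\wedge m)\vee m1_K,\qquad u:=\widehat R\varphi,\qquad d_K:=\dist(\cdot,K).
\]
Note that $h\wedge m\le u\le m$.

{\bf Step 1.} Let $r,\eps>0$, and take $w_j\to u$ from \eqref{choquet}. For large $j$, glue $w_j$ on $\{d_K<r\}$ to $u$ on $\{d_K>r/2\}\cup\{\infty\}$. By \eqref{glue}, we obtain $w'\in\cS$ with
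\begin{equation}\label{near}
w'\ge\varphi,\qquad w'\le u+\eps\ \hbox{ on }\{d_K\ge r\}.
\end{equation}
In particular $R\varphi=u$ outside $K$.

{\bf Step 2.} Let $G_r:=\{0<d_K<2r\}$. The function $\varphi_r:=(h\wedge m)\vee u1_{G_r}$ is lsc. We claim that
\begin{equation}\label{shell}
R\varphi_r\ge u\quad\hbox{outside }K.
\end{equation}
This is clear on $G_r$. Let $w\in\cS$ satisfy $w\ge\varphi_r$, and let $w'$ be as in \eqref{near}. Define $w'':=w'$ on $\{d_K<2r\}$, and $w'':=w'\wedge(w+\eps)$ on $\{d_K>r\}$. The two definitions agree on the overlap, where $w'\le u+\eps\le w+\eps$. Thus $w''\in\cS$ and $w''\ge\varphi$. Hence $u\le w+\eps$ on $\{d_K>r\}$, and \eqref{shell} follows.

{\bf Step 3.} We show that $u1_{K^c}$ is secured. Starting from $z_1\notin K$, the stopper plays in stages $n=1,2,\dots$. In stage $n$ she uses Lemma~\ref{lem:lsc} for $\varphi_{1/n}$, with error $\eps2^{-n}$. Let $z_{n+1}$ be the position at which this finite strategy ends. If $z_{n+1}\in G_{1/n}$, she begins stage $n+1$. Otherwise she continues with a strategy that secures $h$ up to $\eps$. Since each stage is finite, this defines a strategy $\pi$.

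Let $B_n$ be the event that stage $n$ begins. Then $\varphi_{1/n}(z_{n+1})$ equals $u(z_{n+1})$ on $B_{n+1}$, and is at most $h(z_{n+1})$ on $B_n\setminus B_{n+1}$. By \eqref{shell} and conditioning, every $P\in\cP(z_1,\pi)$ satisfies
\[
u(z_1)-\eps\le\sum_{k=1}^n\E^P\big[h(z_{k+1})1_{B_k\setminus B_{k+1}}\big]+m\,P(B_{n+1}).
\]
On $\bigcap_nB_n$ we have $d_K(z_n)\to0$. So $\tau<\infty$, $Z_\tau\in K$ and $g(Z_\tau)\ge m$ on this event. Letting $n\to\infty$ gives $J(\pi,P)\ge u(z_1)-2\eps$.

The secured function $u1_{K^c}$ is lsc, so it is at most $h$. By Step 1, $R\varphi=u=h\wedge m$ outside $K$.
\end{proof}

\section{Upper Bound for $U$}\label{sec:upper}
Capacitability allows us to pass from the compact sets of Definition~\ref{defn:dom} to the full level sets of $g$.

\begin{lem}\label{lem:safe}
Let $u\in\cS$ dominate $g$ levelwise, and let $m,\eps>0$. There is a universally measurable map $z\mapsto w_z\in\cS$ such that
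\[
w_z\ge u\wedge m,\qquad w_z(z)\le u(z)\wedge m+\eps,\qquad w_z\ge m\ \hbox{ on }\{g\ge m\}\setminus\{z\}.
\]
\end{lem}

\begin{proof}
If $m>1$, take $w_z=u$. Otherwise, let $A:=\{g\ge m\}$ and $u_m:=u\wedge m$. Theorem~\ref{thm:cap} and Definition~\ref{defn:dom} give
\begin{equation}\label{free}
R\big(u_m\vee m1_{A\setminus\{z\}}\big)(z)=u_m(z)\quad\hbox{for every }z.
\end{equation}
It remains to make a measurable choice.

{\bf Step 1.} We claim that $\hat u:=\widehat R(u_m\vee m1_A)$ equals $u_m$. We have $u_m\le\hat u\le m$, and $\hat u=u_m$ outside $A$ by \eqref{free}. Let $z\in A$ with $u_m(z)<m$. By \eqref{free}, there is $w\in\cS$ above $u_m\vee m1_{A\setminus\{z\}}$ such that $w(z)<m$ and $w(z)$ is as close to $u_m(z)$ as we wish.

There are points $z_k\ne z$ with $z_k\to z$ and $w(z_k)\to w(z)$. For otherwise every smooth function, after the addition of a constant, would touch $w$ from below at $z$, which is impossible for a supersolution. For large $k$ we have $w(z_k)<m$. Hence $z_k\notin A$ and $\hat u(z_k)=u_m(z_k)\le w(z_k)$. Thus $\hat u(z)\le w(z)$, which proves the claim.

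By \eqref{choquet}, there is a decreasing sequence $w^j\in\cS$ with $w^j\ge u_m\vee m1_A$ and $w^j\to u_m$.

{\bf Step 2.} Let $\mathcal B$ be the set of pairs $(z,w)\in\R^{1+d}\times\cS$ such that $w\ge u_m$, $w(z)\le u_m(z)+\eps$, and
\[
\hbox{for every }n\hbox{ there is }j\hbox{ with }w\ge w^j\hbox{ on }\{|\cdot-z|>1/n\}.
\]
An inequality between lsc functions on an open set can be tested by their infima over the rational open balls that it contains. These infima are upper semicontinuous functions on $\cS$, so $\mathcal B$ is Borel. By the Jankov--von Neumann theorem \cite[Theorem 18.1]{Kechris}, it suffices to show that each section $\mathcal B_z$ is nonempty.

Put $r_1:=\eps/2$. Given $r_n$, let $\delta_n$ be given by Proposition~\ref{prop:glue} for $u_m$, the tolerance $r_n$, and the cover
\[
O^n_1:=\{|\cdot-z|>1/(n+1)\}\cup\{\infty\},\qquad O^n_2:=\{|\cdot-z|<1/n\}.
\]
Set $r_{n+1}:=\delta_n\wedge(r_n/2)$. Choose increasing indices $j_n$ with $\varrho(w^{j_n},u_m)<\delta_n$.

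For fixed $l$, let $W_l:=u_m$. For $n=l-1,\dots,1$, obtain $W_n$ by gluing $w^{j_n}$ on $O_1^n$ to $W_{n+1}$ on $O_2^n$; then $\varrho(W_n,u_m)<r_n$. By \eqref{glue}, we have $W_1\ge u_m$ and $W_1(z)\le u_m(z)+\eps$. Moreover, $W_1\ge w^{j_n}$ on $\{|\cdot-z|\ge1/n\}$ for each $n<l$. Any limit point of $W_1$ as $l\to\infty$ belongs to $\mathcal B_z$.
\end{proof}

\begin{lem}\label{lem:super}
For $(z,v,w)\in\R^{1+d}\times N\times\cS$, there is a law of a pair $(Z,Y)$ with the following properties in the filtration of the pair. The process $Z$ starts at $z$ and satisfies \eqref{mp} with $\nu\equiv v$ and $\tau=\infty$. The process $Y$ is a c\`adl\`ag $[0,1]$-valued supermartingale, with $Y_0=w(z)$ and $Y\ge w(Z)$. This law can be chosen universally measurable in $(z,v,w)$.
\end{lem}

\begin{proof}
See Appendix~\ref{app:super}.
\end{proof}

\begin{prop}\label{prop:upper}
If $u\in\cS$ dominates $g$ levelwise, then $U\le g\vee u$.
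\end{prop}

\begin{proof}
{\bf Step 1: the strategy.} Fix $z$ and $\delta\in(0,1)$. The controller keeps a private process $Y$, and makes updates at times $0=\rho_0\le\rho_1\le\cdots$. At time $\rho_i$, with $z_i:=Z_{\rho_i}$, he chooses the multiple $m_i$ of $\delta$ such that
\[
u(z_i)+3\delta\le m_i<u(z_i)+4\delta.
\]
He takes $w_i:=w_{z_i}$ from Lemma~\ref{lem:safe}, with level $m_i$ and error $\eps_i:=\delta2^{-i-1}$. He sets $y_i:=w_i(z_i)$. Then
\begin{equation}\label{levels}
u(z_i)\le y_i\le u(z_i)+\eps_i,\qquad y_i+\delta<m_i<y_i+4\delta.
\end{equation}

After each update and each switch $\theta_k$, he draws the continuation of $(Z,Y)$ from Lemma~\ref{lem:super}, using the current position, action and function $w_i$. He follows it until the next switch, or until $|Y-y_i|\ge\delta$. The latter event defines $\rho_{i+1}$. If a switch and an update coincide, he processes the update first.

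At a switch, $Y$ is reset to $w_i(Z)$, which does not increase it. On $[\rho_i,\rho_{i+1})$ we have $w_i(Z)\le Y<y_i+\delta$. Since $w_i$ is lsc and $Z$ is continuous, \eqref{levels} gives $w_i(z_{i+1})\le y_i+\delta<m_i$. As $w_i\ge u\wedge m_i$, it follows that $u(z_{i+1})\le w_i(z_{i+1})$. So the update at $\rho_{i+1}$ increases $Y$ by at most $\eps_{i+1}$.

Thus $Y$, minus the errors $\eps_1,\eps_2,\dots$ incurred so far, is a bounded supermartingale along the construction. Its values at the beginnings and ends of the successive pieces converge a.s. Each update requires an oscillation of size $\delta$, so there are a.s. finitely many updates.

The construction therefore defines $Z$ on $[0,\tau)$, and $Z$ extends continuously to a finite $\tau$ because the coefficients are bounded. After $\tau$ we keep $X$ constant. The law $\gamma[\pi]$ of $Z$ belongs to $\cP(z,\pi)$. Up to any stopping time it depends only on the earlier switches, so $\gamma$ is a controller's strategy.

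{\bf Step 2: the payoff.} Fix $\pi$. Given $Z_0=z$, either $\tau=0$ and the payoff is $g(z)$, or $\tau>0$. Consider the second case. Stopping times of the raw filtration of continuous paths are predictable \cite{DM}. Hence there are bounded stopping times $\eta_n<\tau$ with $\eta_n\uparrow\tau$ a.s. Only finitely many switches precede $\eta_n$, so optional sampling gives
\[
\E[Y_{\eta_n}]\le y_0+\sum_{i\ge1}\eps_i\le u(z)+\delta.
\]
Here $Y_{\eta_n}$ is the value after any switch or update at time $\eta_n$.

On $\{\tau<\infty\}$, let $\rho_i$ be the last update strictly before $\tau$. For large $n$, we have $|Y_{\eta_n}-y_i|<\delta$ and $w_i(Z_{\eta_n})\le Y_{\eta_n}$. Lower semicontinuity and \eqref{levels} yield $w_i(Z_\tau)<m_i$. Moreover $Z_\tau\ne z_i$, since the time coordinates differ. By Lemma~\ref{lem:safe},
\[
g(Z_\tau)<m_i<y_i+4\delta\le\liminf_nY_{\eta_n}+5\delta.
\]
Fatou's lemma gives $J(\pi,\gamma[\pi])\le u(z)+6\delta$. Finally, let $\delta\downarrow0$.
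\end{proof}

We can now state the main result on the game.

\begin{thm}\label{thm:value}
Under the assumptions of Section~\ref{sec:problem}, the game has a value for every Borel $g:\R^{1+d}\to[0,1]$, and
\[
U=V=\min\{g\vee u\mid u\in\cS\hbox{ dominates }g\hbox{ levelwise}\}.
\]
If $g=1_A$, then $U=V=R1_A=\sup\{R1_K\mid K\subseteq A\hbox{ compact}\}$. In particular, the stopper loses arbitrarily little by aiming at a compact subset of $A$.
\end{thm}

\begin{proof}
By \eqref{lower} and Proposition~\ref{prop:upper}, $g\vee h\le V\le U\le g\vee u$ for every $u$ that dominates $g$ levelwise. By Proposition~\ref{prop:h}, we may take $u=h$.

Any $w\in\cS$ with $w\ge g$ dominates $g$ levelwise, so $U\le Rg$. If $g=1_A$, then \eqref{free} with $u=h$ and $m=1$ gives $R1_A\le h$ outside $A$. Hence $R1_A\le g\vee h=V$. The last identity is \eqref{cap}.
\end{proof}

\begin{rem}\label{rem:deg}
The theorem fails for degenerate dynamics. Let $N$ be a singleton and $M=[-1,1]$. Let $dX^1=\alpha\,ds$ and $dX^2=(|X^1|\wedge1)\,ds$, starting from $z=0$. Take
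\[
A:=\{0\le t\le1,\ x_1\ne0\}\cup\{t=1,\ x_2=0\}.
\]
Every path meets $A$, so $U(0)=1$ by the optional section theorem.

Now fix a stopping time $\tau$. Take a path on which $X^2>0$ at all positive times, and $X^1$ vanishes at a sequence of times decreasing to $0$. If $\tau=0$ on this path, the payoff is $0$. Otherwise $\tau$ exceeds one of these times, and the controller can rest from that time on. The modified path is not stopped in $A$. Thus $V(0)=0$.
\end{rem}

\section{Necessity of Determinacy}\label{sec:converse}
In this section $d=1$, $N$ is a singleton, $b=0$ and $\sigma=a\in M=[1,2]$. The equation is
\begin{equation}\label{baren}
\partial_tw+\tfrac12\min\{w_{xx},4w_{xx}\}=0\quad\hbox{on }\R^2.
\end{equation}
We write $\cP$ for the compact set $\cP^v(0)$. The first lemma shows that the controller can write a bit into the state in an arbitrarily short time.

\begin{lem}\label{lem:write}
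For all $\eta,\eps>0$, there are closed sets $C^0,C^1\subset\R$ at positive distance with the following property. For each $i\in\{0,1\}$, some feedback control achieves $P(X_\eta\in C^i)\ge1-\eps$ from every initial position.
\end{lem}

\begin{proof}
Let $a_\pm(x):=(\frac58\pm\frac38\cos x)^{-1/2}\in[1,2]$. On the circle, the diffusion $d\xi=a_\pm(\xi)\,dW$ is uniformly ergodic, with invariant density proportional to $a_\pm^{-2}$. The invariant mean of $\cos$ is $\pm\frac3{10}$. So there is $L$ such that $\pm\E\cos\xi_L\ge\frac14$ from every starting point.

Take integers $n$ and $\beta\ge2$, with $\beta$ large. Consider consecutive intervals $[s_{j-1},s_j]$ of length $L\beta^{-2j}$, for $j=1,\dots,n$, with $s_0\ge0$ and $s_n=\eta$. Use $a=1$ before $s_0$, and $a_\pm(\beta^jx)$ on the $j$-th interval. By scaling and It\^o's isometry,
\[
\pm\E[\cos(\beta^jX_{s_j})\mid\F_{s_{j-1}}]\ge\tfrac14,\qquad\E|\beta^j(X_\eta-X_{s_j})|\le2\sqrt{2L}/\beta.
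\]
Put $S(x):=n^{-1}\sum_{j=1}^n\cos(\beta^jx)$. The average of the $n$ centered terms $\cos(\beta^jX_{s_j})-\E[\cos(\beta^jX_{s_j})\mid\F_{s_{j-1}}]$ has variance at most $1/n$. Hence $P(\pm S(X_\eta)\ge\frac18)\ge1-\eps$ when $n$ and $\beta$ are large. Take $C^1:=\{S\ge\frac18\}$ and $C^0:=\{S\le-\frac18\}$. They are at positive distance because $S$ is Lipschitz.
\end{proof}

For $B\subseteq\{0,1\}^\N$, the Gale--Stewart game $G(B)$ is played as follows. The first player chooses $s_1$, the second chooses $i_1$, the first chooses $s_2$, and so on. The first player wins if $(s_1,i_1,s_2,i_2,\dots)\in B$.

\begin{thm}\label{thm:converse}
There are a closed set $C\subset\R^2$, a continuous map $\Phi:C\to\{0,1\}^\N$, and a $\sigma$-compact set $H$ disjoint from $C$, with the following property for equation \eqref{baren}. For any $B\subseteq\{0,1\}^\N$, put $A_B:=\Phi^{-1}(B)\cup H$.
\begin{itemize}
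\item[(i)] If the second player has no winning strategy in $G(B)$, then $R1_{A_B}(0)\ge\frac{15}{16}$.
\item[(ii)] If the first player has no winning strategy in $G(B)$, then $R1_K(0)\le\frac18$ for every compact $K\subseteq A_B$.
\end{itemize}
Consequently, capacitability of all Borel sets for \eqref{baren} implies Borel determinacy for games on $\N$. Capacitability of all analytic sets is equivalent to analytic determinacy.
\end{thm}

\begin{proof}
{\bf Step 1: the construction.} To each binary word $s$ of length $n$ we attach an interval $I_s=[t_s,t_s+\ell_n]$, starting with $I_\emptyset=[0,1]$. Given $\ell_{n-1}$, let $\eta_n:=\ell_{n-1}/4$ and $\eps_n:=4^{-n}/16$. Take $C^0_n,C^1_n$ from Lemma~\ref{lem:write} for $(\eta_n,\eps_n)$, and let $3r_n$ be their distance. Choose $0<\ell_n\le\eta_n/2$ so small that, under every $P\in\cP$, the oscillation of $X$ over any given interval of length $\ell_n$ exceeds $r_n$ with probability at most $\eps_n$. For $|s|=n-1$, put
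\[
t_{s0}:=t_s+\eta_n,\qquad t_{s1}:=t_s+3\eta_n.
\]
The \emph{writing periods} $[t_s-\eta_{|s|},t_s]$, $s\ne\emptyset$, have disjoint interiors. An infinite word $s$ determines a time $t(s)$, the intersection of the intervals attached to its initial segments. The times $t(s)$ form a Cantor set that contains neither $0$ nor any $t_s$. Define
\begin{align*}
C&:=\{(t(s),x)\mid s\in\{0,1\}^\N,\ \dist(x,C_n^0\cup C_n^1)\le r_n\hbox{ for all }n\},\\
H&:=\bigcup_{s\ne\emptyset}\{t_s\}\times\big(\R\setminus(C^0_{|s|}\cup C^1_{|s|})\big).
\end{align*}
Set $\Phi(t(s),x):=(s_1,i_1,s_2,i_2,\dots)$, where $i_n$ is the unique index with $\dist(x,C_n^{i_n})\le r_n$. This map is continuous.

Let $\Omega_0$ be the event that $X$ oscillates by at most $r_{|s|}$ on $I_s$, for every $s\ne\emptyset$. Then $P(\Omega_0)\ge1-\sum_n2^n\eps_n=\frac{15}{16}$ for all $P\in\cP$.

Consider a path in $\Omega_0$ that avoids $H$. It defines a strategy $\zeta$ of the second player through $X_{t_s}\in C_{|s|}^{\zeta(s)}$. Its graph meets $C$ exactly at the times $t(s)$. At time $t(s)$, the value of $\Phi$ is the play in which the first player chooses $s$ and the second follows $\zeta$.

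{\bf Step 2: proof of (i).} No strategy $\zeta$ is winning, so every path in $\Omega_0$ meets $A_B$. Let $w\in\cS$ satisfy $w\ge1_{A_B}$, and take $(Z,Y)$ from Lemma~\ref{lem:super} with $z=0$. Then $Y$ reaches $1$ on $\Omega_0$. The maximal inequality gives $w(0)\ge\frac{15}{16}$.

{\bf Step 3: proof of (ii).} The set $B_K:=\Phi(K\cap C)$ is a compact subset of $B$, so the first player has no winning strategy in $G(B_K)$. Closed games are determined, so the second player has a winning strategy $\zeta$ in $G(B_K)$.

Apply Lemma~\ref{lem:write} in the writing periods of the words of length at most $n$. This gives $P_n\in\cP$ under which the closed event
\[
\Omega_n:=\{X_{t_s}\in C_{|s|}^{\zeta(s)}\hbox{ for all }1\le|s|\le n\}
\]
has probability at least $\frac{15}{16}$. These events decrease, so any limit point $P$ of $(P_n)$ satisfies $P(\bigcap_{n\ge1}\Omega_n)\ge\frac{15}{16}$. On $\bigcap_{n\ge0}\Omega_n$ the path avoids both $H$ and $\Phi^{-1}(B_K)$, hence it avoids $K$. Thus $P(Z\hbox{ meets }K)\le\frac18$.

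Consider the game with $g=1_K$. Since $0\notin K$, Proposition~\ref{prop:h} and \eqref{lower} give
\[
R1_K(0)\le h(0)\le V(0)\le P(Z\hbox{ meets }K)\le\tfrac18.
\]

{\bf Step 4.} By (i) and (ii), $G(B)$ is determined whenever $A_B$ is capacitable. If $B$ is Borel or analytic, then so is $A_B$. Borel and analytic games on $\N$ reduce to games of the same class on $\{0,1\}$, by the usual coding of integers. The remaining implication is the last assertion of Theorem~\ref{thm:cap}.
\end{proof}

\begin{rem}
Steps 1--3 use only ordinary analysis and the determinacy of closed games. They do not use Theorem~\ref{thm:cap}. Borel determinacy is not provable in Zermelo set theory with choice \cite{Friedman}, so neither is Theorem~\ref{thm:cap}. Analytic determinacy fails in G\"odel's constructible universe \cite{Harrington}, and it follows from the existence of a measurable cardinal \cite{M70}. Granting the consistency of such a cardinal, the capacitability of analytic sets for \eqref{baren} is therefore independent of ZFC.
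\end{rem}

\appendix
\section{Proofs for Sections~\ref{sec:lower} and \ref{sec:upper}}
\subsection{Proof of Lemma~\ref{lem:lsc}}\label{app:lsc}
We follow the scheme argument of Barles \& Souganidis \cite{BS}, of which only one half is needed. Set $V_n(z):=0$ for $t\ge n$. For $t<n$, define by backward recursion
\[
V_n(z):=\max\Big\{\varphi(z),\ \sup_{v\in N}\inf_{P\in\cP^v(z)}\E^P[V_n(Z_{1/n})]\Big\}.
\]
By the tightness and closed-graph properties of $\cP^v(z)$, the infimum is lsc in $(z,v)$ whenever the integrand is lsc. Hence $V_n$ is lsc. The supremum may be restricted to a countable dense subset of $N$, so it has Borel approximate maximizers.

Let the stopper use such a maximizer, with error $\eps2^{-j-2}$, on the $j$-th step of length $1/n$. Let her stop at the first step at which $V_n=\varphi$ or $t\ge n$. This finite strategy gives $\E^P[\varphi(Z_\tau)]\ge V_n(z)-\eps/2$. She may choose $n$ as a Borel function of the starting point. It therefore suffices to show that $\sup_nV_n\ge R\varphi$.

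Let $w$ be the lower half-relaxed limit of $(V_n)$. Then $\varphi\le w\le\sup_nV_n$. Suppose that $w-\phi$ has a strict global minimum at $z$, where $\phi\in C_b^\infty$. We may assume that this minimum is $0$, and that $\phi\le-1$ outside a compact set. Along a subsequence, $V_n-\phi$ has global minima at points $z_n\to z$. For every $v$, the recursion gives
\[
0\ge\inf_{P\in\cP^v(z_n)}\E^P[\phi(Z_{1/n})-\phi(z_n)]\ge\frac1n\Big(\inf_{a\in M}L^{a,v}\phi(z)-o(1)\Big),
\]
where the second inequality is \eqref{mp} for $-\phi$. Thus $w\in\cS$, and so $w\ge R\varphi$. \qed

\subsection{Proof of Lemma~\ref{lem:super}}\label{app:super}
Fix $(z,v,w)$, and take Lipschitz functions $0\le\psi_n\uparrow w$. Consider the game of \cite{BH} on the horizon $[0,n]$, with state $Z$, coefficients frozen at $v$, stopping cost $1-\psi_n$, and no running cost or discount. We use two facts from \cite[Section 6]{BH}, which allow the degenerate time coordinate. The lower value is a viscosity solution of the associated obstacle problem, and this problem satisfies a comparison principle.

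By \eqref{isaacs}, $\inf_aL^{a,v}w\le0$ in the viscosity sense. So $1-w$ is an upper semicontinuous subsolution of that obstacle problem, and it lies below the lower value. Hence there is $P_n\in\cP^v(z)$ with
\[
\sup_{\theta\le n}\E^{P_n}[\psi_n(Z_\theta)]\le w(z)+1/n.
\]

Let $P$ be a limit point of $(P_n)$. Under $P$, any bounded stopping time can be approximated in probability by stopping times with finitely many values whose level sets are $P$-continuity sets. It follows that $\E^P[\psi_k(Z_\theta)]\le w(z)$ for every $k$ and every bounded $\theta$.

In the usual augmentation of the filtration, let $Y^k$ be the Snell envelope of the continuous process $\psi_k(Z)$. Then $\E^P[Y^k_0]\le w(z)$. By Meyer's theorem on increasing limits \cite{DM}, $Y:=\lim_kY^k$ is a c\`adl\`ag supermartingale. It satisfies $Y\ge w(Z)$ and $\E^P[Y_0]\le w(z)$, so $Y_0=w(z)$. The law of $(Z,Y)$ has the required properties.

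Finally, the set of quadruples $(z,v,w,\hbox{law})$ with these properties is Borel. Indeed, the supermartingale conditions reduce to countably many inequalities. By right continuity of $Y$ and lower semicontinuity of $w$, the inequality $Y\ge w(Z)$ need only be checked at rational times. The map $(w,z)\mapsto w(z)$ is Borel by (E1). The Jankov--von Neumann theorem now gives a universally measurable selection. \qed

\begin{thebibliography}{99}
\bibitem{AFPS} G. Ashkenazi-Golan, J. Flesch, A. Predtetchinski and E. Solan, \emph{Regularity of the minmax value and equilibria in multiplayer Blackwell games}, arXiv preprint, 2022.
\bibitem{BS} G. Barles and P. E. Souganidis, \emph{Convergence of approximation schemes for fully nonlinear second order equations}, Asymptotic Anal., 4 (1991).
\bibitem{BH} E. Bayraktar and Y.-J. Huang, \emph{On the multidimensional controller-and-stopper games}, SIAM J. Control Optim., 51 (2013); arXiv:1009.0932.
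\bibitem{BY} E. Bayraktar and S. Yao, \emph{On the robust optimal stopping problem}, SIAM J. Control Optim., 52 (2014).
\bibitem{BT} E. Bedford and B. A. Taylor, \emph{A new capacity for plurisubharmonic functions}, Acta Math., 149 (1982).
\bibitem{Busch} D. R. Busch, \emph{Capacitability and determinacy}, Fund. Math., 102 (1979).
\bibitem{BLOP} S.-S. Byun, K.-A. Lee, J. Oh and J. Park, \emph{Nondivergence elliptic and parabolic problems with irregular obstacles}, arXiv:1703.06583.
\bibitem{Choquet} G. Choquet, \emph{Theory of capacities}, Ann. Inst. Fourier, 5 (1954).
\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, \emph{User's guide to viscosity solutions of second order partial differential equations}, Bull. Amer. Math. Soc., 27 (1992).
\bibitem{DalMaso} G. Dal Maso, \emph{An Introduction to $\Gamma$-Convergence}, Birkh\"auser, 1993.
\bibitem{DM} C. Dellacherie and P.-A. Meyer, \emph{Probabilities and Potential}, vols. A and B, North-Holland, 1978 and 1982.
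\bibitem{ENJ} N. El Karoui, D. H. Nguyen and M. Jeanblanc-Picqu\'e, \emph{Compactification methods in the control of degenerate diffusions: existence of an optimal control}, Stochastics, 20 (1987).
\bibitem{FK} E. B. Fabes and C. E. Kenig, \emph{Examples of singular parabolic measures and singular transition probability densities}, Duke Math. J., 48 (1981).
\bibitem{FS} W. H. Fleming and P. E. Souganidis, \emph{On the existence of value functions of two-player, zero-sum stochastic differential games}, Indiana Univ. Math. J., 38 (1989).
\bibitem{Friedman} H. Friedman, \emph{Higher set theory and mathematical practice}, Ann. Math. Logic, 2 (1971).
\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.
\bibitem{HL} S. Hamad\`ene and J.-P. Lepeltier, \emph{Reflected BSDEs and mixed game problem}, Stochastic Process. Appl., 85 (2000).
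\bibitem{Harrington} L. Harrington, \emph{Analytic determinacy and $0^\sharp$}, J. Symbolic Logic, 43 (1978).
\bibitem{Hunt} G. A. Hunt, \emph{Markoff processes and potentials I}, Illinois J. Math., 1 (1957).
\bibitem{IS} C. Imbert and L. Silvestre, \emph{An introduction to fully nonlinear parabolic equations}, in Lecture Notes in Math. 2086, Springer, 2013.
\bibitem{KS} I. Karatzas and W. D. Sudderth, \emph{The controller-and-stopper game for a linear diffusion}, Ann. Probab., 29 (2001).
\bibitem{KZ} I. Karatzas and I.-M. Zamfirescu, \emph{Martingale approach to stochastic differential games of control and stopping}, Ann. Probab., 36 (2008).
\bibitem{Kechris} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.
\bibitem{K80} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.
\bibitem{K87} N. V. Krylov, \emph{Nonlinear Elliptic and Parabolic Equations of the Second Order}, Reidel, 1987.
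\bibitem{Lab} D. A. Labutin, \emph{Potential estimates for a class of fully nonlinear elliptic equations}, Duke Math. J., 111 (2002).
\bibitem{LMW} J. G. Llorente, J. J. Manfredi and J.-M. Wu, \emph{$p$-harmonic measure is not additive on null sets}, Ann. Sc. Norm. Super. Pisa Cl. Sci., 4 (2005).
\bibitem{MS} A. Maitra and W. Sudderth, \emph{The gambler and the stopper}, in Statistics, Probability and Game Theory, IMS Lecture Notes 30, 1996.
\bibitem{M70} D. A. Martin, \emph{Measurable cardinals and analytic games}, Fund. Math., 66 (1970).
\bibitem{M75} D. A. Martin, \emph{Borel determinacy}, Ann. of Math., 102 (1975).
\bibitem{M98} D. A. Martin, \emph{The determinacy of Blackwell games}, J. Symbolic Logic, 63 (1998).
\bibitem{NZ} M. Nutz and J. Zhang, \emph{Optimal stopping under adverse nonlinear expectation and related games}, Ann. Appl. Probab., 25 (2015).
\bibitem{Per} M. Perninge, \emph{A nonlinear Snell envelope representation for path-dependent controller-stopper games}, arXiv:2606.10494.
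\bibitem{Sirbu} M. S\^irbu, \emph{Stochastic Perron's method and elementary strategies for zero-sum differential games}, SIAM J. Control Optim., 52 (2014).
\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, \emph{Multidimensional Diffusion Processes}, Springer, 1979.
\bibitem{Wang} L. Wang, \emph{On the regularity theory of fully nonlinear parabolic equations: I}, Comm. Pure Appl. Math., 45 (1992).
\end{thebibliography}

\end{document}
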